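# Pivot Complexity of the Parametric Simplex Method for Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric simplex method (PSM) computes the whole solution path of the Dantzig selector. Under standard design conditions each pivot is cheap, and in experiments the number of pivots is close to the sparsity $s$. We ask whether the same conditions control the number of pivots, and whether observation noise helps. The answer depends on the spectral distance $\delta$ between the identity and the Gram matrix of the relevant predictors. (1) There is a sharp threshold. PSM takes at most $s$ pivots if $\delta<1/\sqrt s$, and can take $2^{\Omega(s)}$ pivots if $\delta=C/\sqrt s$ for any fixed $C>1$. On the hard instances the Lasso path has at most $3s$ pieces. (2) Gaussian noise replaces this jump by a gradual transition. At polynomial signal-to-noise ratio, the largest expected number of pivots is $\delta^{-\delta^2s}$, up to a factor $\exp(O(\delta^2s+\log s))$. (3) For any fixed $\delta$, exponentially many pivots can be necessary even when the noise is a constant fraction of the signal.

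## 1 Introduction

Many estimators in sparse learning are solutions of linear programs that depend on a regularization factor. The basic example is the Dantzig selector (Candès and Tao, 2007). Given a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, it solves
$$\min_\theta\|\theta\|_1\quad\text{s.t.}\quad\|n^{-1}X^\top(y-X\theta)\|_\infty\le\lambda.\tag{1.1}$$
Pang, Vanderbei, Liu and Zhao (2017) solve (1.1) for all relevant $\lambda$ by the parametric simplex method. They assume sparse eigenvalue and irrepresentable conditions, with $\lambda$ above the noise level, and show that the primal and dual iterates are sparse. This bounds the cost of one pivot. They also observe empirically that the number of pivots grows about linearly with the number $s$ of nonzero coefficients.

Do the conditions that make the pivots cheap also make them few? If not, does the Gaussian noise already present in the regression model rule out long paths?

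We answer both questions. Without noise, the worst case jumps from $s$ pivots to exponentially many when the restricted isometry constant $\delta$ of the true support crosses $1/\sqrt s$. With noise, the governing quantity is $\delta^2s$. Locally, the path lives on a polyhedron of about that dimension, and the upper bound theorem for polytopes gives the right count. For instance, at $\delta=C/\sqrt s$ the largest expected number of pivots is $s^{C^2/2+O(1)}$.

Several lines of work are related. Short paths are known under strong conditions. Donoho and Tsaig (2008) prove an $s$-step property for the Lasso under incoherence. Meinshausen et al. (2007), James et al. (2009) and Asif and Romberg (2010) give conditions under which the Lasso and Dantzig paths coincide. Theorem 3.3 below is a variant of these results, included to locate the threshold. Efron et al. (2007) and Meinshausen et al. (2007) observed that the Dantzig path can be much rougher than the Lasso path. We prove that the gap can be exponential.

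Exponentially long paths are known for parametric linear programs (Murty, 1980), the Lasso (Mairal and Yu, 2012) and support vector machines (Gärtner et al., 2012). Those constructions do not keep a design close to orthogonal. Our lower bounds use the folding idea of Klee and Minty (1972) and the deformed products of Amenta and Ziegler (1999), written as iterated sawtooth maps as in Telgarsky (2016). The new step is to realize these inside a nearly orthogonal Dantzig selector.

Li and Singer (2018) bound the length of the Lasso path when the *design* is randomly perturbed. Here the design is fixed and only the response is random. Our upper bound multiplies the length of a path by a local count, in the spirit of Kelner and Spielman (2006) and Dadush and Hähnle (2016).

**Notations:** For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Index sets as subscripts select subvectors and submatrices. We write $\mathbf 1$ for the all-one vector and $a_+=\max(a,0)$. A *kink* of a continuous piecewise linear function is a point where its slope changes.

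## 2 Background

**Dantzig Selector:** Let $y=X\theta^*+\epsilon$, where $\theta^*$ has support $S$ and $|S|=s$. Put $\Sigma=X^\top X/n$ and $\xi=X^\top\epsilon/n$. Problem (1.1) is a case of the dual pair
$$V(\lambda)=\min_{\|b-G\theta\|_\infty\le\lambda}\|\theta\|_1=\max_{\|G\mu\|_\infty\le1}\;b^\top\mu-\lambda\|\mu\|_1,\tag{2.1}$$
with $G$ symmetric. Throughout, $r=b-G\theta$ and $u=G\mu$. Feasible vectors $\theta$ and $\mu$ are both optimal if and only if
$$\theta_j\ne0\Rightarrow u_j=\operatorname{sign}\theta_j,\qquad\mu_j\ne0\Rightarrow r_j=\lambda\operatorname{sign}\mu_j.\tag{2.2}$$

**Parametric Simplex Method:** The standard form of (2.1) is
$$\min\mathbf 1^\top(\theta^++\theta^-)\quad\text{s.t.}\quad w^\pm=\lambda\mathbf 1\pm\big(b-G(\theta^+-\theta^-)\big),\quad\theta^\pm,w^\pm\ge0.\tag{2.3}$$
Each basis has a basic solution that is affine in $\lambda$ and a dual vector $\mu$ that does not depend on $\lambda$. The reduced cost of $\theta_j^\pm$ is $1\mp u_j$, and $\mu_j=0$ if both slacks $w_j^\pm$ are basic. The variables $\theta_j^+$ and $\theta_j^-$ are never both basic.

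PSM starts from the all-slack basis $\mathcal B_0$ and decreases $\lambda$. Its $i$-th pivot occurs at a value $\lambda_i$ where a basic variable with positive slope in $\lambda$ reaches zero. That variable leaves, and the new basis $\mathcal B_i$ is again optimal at $\lambda_i$. The method stops at a prescribed $\lambda_{\min}\ge0$. We let $T$ be the number of pivots with $\lambda_i>\lambda_{\min}$. All our theorems hold for every tie-breaking rule.

## 3 Pivot Complexity of the Parametric Simplex Method

**Preliminaries:** We use two assumptions.

**Assumption 3.1.** For some $\zeta\in(0,1]$, (a) $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\zeta$, and (b) $\lambda_{\min}\ge2\|\xi\|_\infty/\zeta$.

Part (a) is the irrepresentable condition used by Pang et al. (2017). Part (b) follows from their condition on $\lambda$ when $\zeta\ge1/2$.

**Assumption 3.2.** $\|\Sigma_{SS}-I\|_2\le\delta<1$.

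This holds if $X/\sqrt n$ has restricted isometry constant $\delta$ of order $s$.

Our lower bounds use very favorable instances. Call $(X,\theta^*)$ *$\delta$-regular* if Assumption 3.2 holds, all columns have norm $\sqrt n$, $X_{S^c}^\top X_S=0$, and $1/2\le|\theta_j^*|\le2$ on $S$. Assumption 3.1(a) then holds with $\zeta=1$. The constructions place no other restriction on $X_{S^c}$. Choosing it to be a restricted isometry gives the sparse eigenvalue condition of Pang et al. (2017), including cases with $d\gg n$.

**Worst-Case Theory:** The first two theorems give the threshold.

**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold with $\delta<1/\sqrt s$. Then $T\le s$.

**Theorem 3.4** (Exponential Paths above the Threshold). Let $s\ge25$ and $1/\sqrt s<\delta<1$. There is a $\delta$-regular instance such that, for $\lambda_{\min}=1/2$ and every sufficiently small $\xi$,
$$T\ge2^{\gamma s-3},\qquad\gamma=\min\Big\{\frac12,\;1-\frac1{\delta\sqrt s}\Big\}.$$
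The Lasso path for the same data has at most $3s$ linear pieces on $\lambda>1/2$.

Under Assumption 3.1, at most $2^{4s}$ bases can occur (Lemma A.1). The worst case of a non-cycling rule is therefore $2^{\Theta(s)}$ already at $\delta=1.01/\sqrt s$.

**Theory with Noise:** Now fix the design and let $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Define the signal-to-noise ratio $R=\sqrt n\|\theta^*\|_2/\sigma$, and let $\mathcal E$ be the event that Assumption 3.1(b) holds.

**Theorem 3.5** (Expected Number of Pivots). Suppose that Assumptions 3.1(a) and 3.2 hold with $1/\sqrt s\le\delta\le1/2$. For an absolute constant $C_0$,
$$\mathbb E[T\,1_{\mathcal E}]\le C_0\,s^2\,(R+\sqrt s)^{1/2}\,(5/\delta)^{\delta^2s}.$$

The bound does not depend on $d$. The next theorem matches its leading exponent, and holds for every noise vector in a box whose width does not depend on $s$.

**Theorem 3.6** (Long Paths that Survive Noise). Let $s\ge1$ and $0<\delta\le1/3$. There is a $\delta$-regular instance such that, for $\lambda_{\min}=1/2$ and every $\xi$ with $\|\xi\|_\infty\le\delta^{30}$,
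$$T\ge(1/\delta)^{(1-3\delta^2)\delta^2s-4}.$$

For fixed $\delta$, the noise condition holds with high probability once $\sigma\sqrt{\log d/n}$ is below a constant. Exponential paths thus occur when the nonzero coefficients are only a constant multiple of the detection level. The exponent 30 is not optimized. Both lower bounds count kinks of $V$, so they apply to every exact path-following method, including that of Brauer et al. (2016).

**Corollary 3.7.** Let $1/\sqrt s\le\delta\le1/3$. Let $\overline T(s,\delta)$ be the supremum of $\mathbb E[T1_{\mathcal E}]$ over instances satisfying Assumptions 3.1(a) and 3.2 with $R\le s^{17}$. Then
$$\log\overline T(s,\delta)=\delta^2s\log(1/\delta)+O(\delta^2s+\log s).$$
In particular, $\overline T$ is polynomial in $s$ if and only if $\delta^2s$ is bounded.

*Proof.* The upper bound is Theorem 3.5. For the lower bound, use Theorem 3.6 with $d=s$ and $\sigma/\sqrt n=\delta^{30}/s$. Then $R\le s^{17}$, and Chebyshev's inequality gives $\|\xi\|_\infty\le\delta^{30}$ with probability at least $1-1/s$. The formula follows because $\delta^2\log(1/\delta)\le1$. The last claim follows directly from the two theorems. ∎

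## 4 Illustrative Examples

This section describes the mechanism behind the lower bounds informally. The appendices contain the proofs.

**One absorbing coordinate:** Take $s-1$ orthonormal predictors with $b_j=1$, and one more, indexed by $0$, with correlation $\alpha$ to each. Raising $\theta_0$ by one unit costs $1$ and saves $\alpha(s-1)$ on the other coordinates. This pays exactly when $\|G-I\|_2=\alpha\sqrt{s-1}$ exceeds $1/\sqrt{s-1}$. For $s=3$, this is the design studied by Meinshausen et al. (2007).

On a whole interval of $\lambda$, the Dantzig selector then moves only $\theta_0$. All other coordinates stay at zero with tight constraints, so an arbitrarily small perturbation decides which of them are active. Appendix B chooses a perturbation that runs through exponentially many supports.

**Many absorbing coordinates:** Noise destroys such a fine perturbation. However, the spectral budget $\delta$ allows about $\delta^2s$ absorbing coordinates. These can serve as the variables of a linear program whose constraints are the remaining coordinates. In Appendix D, each pair of variables folds the path about $\delta^{-2}$ times, with enough overshoot to tolerate noise. Appendix C shows that the local dimension cannot be much larger than $\delta^2s$.

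## A Proof of Theorem 3.3

We begin with three lemmas that serve all the proofs. The *reduced problem* is (2.1) with $G=\Sigma_{SS}$ and $b=G\theta_S^*+\xi_S$.

**Lemma A.1.** Under Assumption 3.1, every basis that is optimal at some $\lambda>\lambda_{\min}$ contains $w_j^\pm$ and excludes $\theta_j^\pm$ for all $j\notin S$. Deleting these variables turns a run of PSM into a run for the reduced problem.

*Proof.* Extend an optimal pair of the reduced problem by zeros. Then
$$r_{S^c}=\xi_{S^c}+\Sigma_{S^cS}G^{-1}(r_S-\xi_S),\qquad u_{S^c}=\Sigma_{S^cS}G^{-1}u_S.$$
Hence $\|r_{S^c}\|_\infty\le(1-\zeta)\lambda+2\|\xi\|_\infty<\lambda$ and $\|u_{S^c}\|_\infty<1$, so the extended pair is optimal. By complementarity with this pair, all optimal primal and dual solutions vanish on $S^c$. They therefore solve the reduced problem and satisfy the same strict inequalities. For $j\notin S$, the slacks $w_j^\pm$ are thus positive and the variables $\theta_j^\pm$ have positive reduced costs. ∎

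From now on we consider only the reduced problem. Every positive definite $G$ with unit diagonal equals $\Sigma_{SS}$ for some design with normalized columns and $X_{S^c}^\top X_S=0$.

**Lemma A.2.** If $\|G-I\|_2\le\delta<1$ and $\|G\mu\|_\infty\le1$, then $\|u-c\mu\|_2\le\delta\sqrt s$ for some $c\in(0,2)$.

*Proof.* We may assume $\mu\ne0$. Since $\|u-\mu\|_2\le\delta\|\mu\|_2$, the sine of the angle between $u$ and $\mu$ is at most $\delta$. Take $c=\mu^\top G\mu/\|\mu\|_2^2$, so that $c\mu$ is the projection of $u$ onto the line through $\mu$. Then $\|u-c\mu\|_2\le\delta\|u\|_2\le\delta\sqrt s$. ∎

**Lemma A.3.** PSM pivots at every kink of $V$ above $\lambda_{\min}$. Suppose that, for each $\lambda$ in an open interval, a linear functional takes a single value $\psi(\lambda)$ on the set of optimal $\theta$. Then every kink of $\psi$ is a kink of $V$.

*Proof.* $V$ is affine wherever a single basis stays optimal, which proves the first claim. If $V$ is affine on $[\lambda',\lambda'']$, interpolating optimal solutions at the endpoints gives optimal solutions throughout. So $\psi$ is affine there. ∎

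*Proof of Theorem 3.3.* Consider a basis that is optimal at some $\lambda>0$. Let $A$ be the set of $j$ for which one of $\theta_j^\pm$ is basic. Let $B$ be the set of $j$ for which one of $w_j^\pm$ is nonbasic. Since $w_j^++w_j^-=2\lambda$, the two slacks cannot both be nonbasic. Counting the $2s$ basic variables gives $|A|=|B|$.

For $j\in A$ we have $|u_j|=1$, so Lemma A.2 and $\delta\sqrt s<1$ give $u_j\mu_j>0$. Thus $A\subseteq\operatorname{supp}\mu\subseteq B$, and the three sets are equal. By (2.2), the basic solution is
$$\theta_A=G_{AA}^{-1}(b_A-\lambda u_A)=G_{AA}^{-1}b_A-\lambda\mu_A.$$
For $j\in A$, the basic variable $u_j\theta_j$ has negative slope in $\lambda$, and the basic slack equals $2\lambda>0$. Neither can leave.

The leaving variable is therefore a slack with index $j\notin A$. The new basis also satisfies $A=B$, so the entering variable is $\theta_j^+$ or $\theta_j^-$. Each pivot increases $|A|$ by one, and $T\le s$. ∎

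## B Proof of Theorem 3.4

Let $p$ be the smallest integer with $p\ge s/2$ and $p>\sqrt s/\delta+1/2$. Put $m=s-1-p$, so that $m\ge\gamma s-3$. If $m\le0$, take $G=I$ and $\theta_S^*=\mathbf 1$. Otherwise set $\alpha=1/(p-1/2)$. Then
$$m<1/\alpha<p,\qquad\alpha\sqrt{s-1}<\delta,\qquad1<\alpha(s-1)\le2.\tag{B.1}$$
We show that $T\ge2^m$.

**Step 1: A complementarity problem with $2^m$ supports.** For $x\in(0,1)$, define $v\in\mathbb R^m$ by $v_1=2x-1$ and $v_{i+1}=2|v_i|-1$. Let $h=v_+$. Since $v_{i+1}=4h_i-2v_i-1$, we can write
$$v=f+xg-Lh$$
with fixed $f,g\in\mathbb R^m$ and a fixed strictly lower triangular matrix $L$.

For every $J\subseteq\{1,\dots,m\}$, some $x_J\in(0,1)$ makes $v$ positive on $J$ and negative off $J$. To find it, take $v_m=\pm1/2$ and then $v_i=\pm(1+v_{i+1})/2$, with the required signs.

For small $\tau>0$, put
$$D=\operatorname{diag}(\tau,\dots,\tau^m),\qquad H=I+DLD^{-1}+(DLD^{-1})^\top,\qquad q(x)=D(f+xg).$$
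Below, $o(1)$ refers to $\tau\to0$ with $s$ fixed, uniformly in $x$ and $J$. We have $H=I+o(1)$ and $q=o(1)$. Let $\omega(x)$ minimize $\frac12\omega^\top H\omega-q(x)^\top\omega$ over $\omega\ge0$. It is continuous, piecewise linear and $o(1)$, and it is the unique solution of
$$\omega\ge0,\qquad H\omega-q\ge0,\qquad\omega_i(H\omega-q)_i=0\ \text{ for all }i.\tag{B.2}$$

Substituting $\omega=Dh'$ turns (B.2) into the same system with matrix $D^{-1}HD=I+L+O(\tau^2)$ and vector $f+xg$. For the limiting matrix $I+L$ and $x=x_J$, the vector $h$ solves this system strictly. Indeed $h_J=(I+L)_{JJ}^{-1}(f+xg)_J>0$, and the inequalities off $J$ have slack $-v_i>0$.

These strict inequalities persist for small $\tau$ and for $x$ near $x_J$. So each $J$ is the support of $\omega(x)$ on some open interval. A nonnegative affine function has constant support on an open interval. Hence $\omega$ has at least $2^m-1$ kinks in $(0,1)$.

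**Step 2: The instance.** Use blocks of sizes $1,m,p$, with the first coordinate indexed by $0$. With $a=\alpha\mathbf 1-Dg$, let
$$G=\begin{pmatrix}1&a^\top&\alpha\mathbf 1^\top\\a&H&0\\\alpha\mathbf 1&0&I_p\end{pmatrix},\qquad b=\begin{pmatrix}1/2\\\mathbf 1+Df\\\mathbf 1\end{pmatrix},\qquad\theta_S^*=G^{-1}b.$$
The diagonal of $G$ is one, and $\|G-I\|_2=\alpha\sqrt{s-1}+o(1)<\delta$. As $\tau\to0$,
$$\theta_0^*\to\frac{1/2-\alpha(s-1)}{1-\alpha^2(s-1)}\in[-1.8,\,-0.5),$$
and the other entries tend to a common value in $(1,1.15]$. So the instance is $\delta$-regular for small $\tau$.

**Step 3: The Dantzig path.** Fix $x\in(0,1)$. Let $\lambda=1-\alpha x\in(11/12,1)$ and $J=\operatorname{supp}\omega(x)$. Let $\mu^J\in\mathbb R^m$ equal $H_{JJ}^{-1}\mathbf 1$ on $J$ and zero elsewhere. Define
$$\theta=(x,\omega(x),0),\qquad\mu=(0,\mu^J,\nu\mathbf 1),\qquad\nu=\frac{1-a^\top\mu^J}{\alpha p}=\frac{1/\alpha-|J|}{p}+o(1).$$
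Then $\mu^J$ is positive on $J$, and $0<\nu<1$ by (B.1). Direct multiplication gives
$$r=\big(\tfrac12-x+o(1),\ \ \lambda\mathbf 1-(H\omega-q),\ \ \lambda\mathbf 1\big),\qquad u=(1,\ H\mu^J,\ \nu\mathbf 1).$$
The vector $H\mu^J$ equals $1$ on $J$ and is $o(1)$ elsewhere. Together with (B.2), this shows that $\theta$ and $\mu$ are feasible and satisfy (2.2).

The primal solution is unique. By complementarity with $\mu$, any optimal $\theta'$ vanishes outside $\{0\}\cup J$, and its residual equals $\lambda$ on $J$ and on the third block. The third block forces $\theta_0'=x$. The rows in $J$ then force $H_{JJ}\theta_J'=q_J$.

By Lemma A.3, $V$ has at least $2^m-1$ kinks in $(11/12,1)$. It has another at $\|b\|_\infty\ge1$, where it reaches zero. Hence $T\ge2^m$ when $\xi=0$.

To allow noise, surround these kinks by disjoint small intervals. On each, $V$ at the midpoint is strictly below the average of its endpoint values. By the dual formula in (2.1), $V$ is continuous in $b$. So each interval still contains a kink when $\xi$ is small.

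**Step 4: The Lasso path.** For $\lambda>1/2$ and small $\xi$, the Lasso vanishes off $S$. On $S$ it minimizes $\frac12\theta^\top G\theta-b^\top\theta+\lambda\|\theta\|_1$. On a piece with support $A$ and signs $z_A$, its derivative with respect to $-\lambda$ is $\beta=G_{AA}^{-1}z_A$.

By (B.1) and $s\ge25$, we have $\|G-I\|_2\le1/2$, so $\|\beta\|_2\le2\sqrt s$. Each row $j\ne0$ of $G-I$ has Euclidean norm $\alpha+o(1)$. Thus, for $j\in A\setminus\{0\}$,
$$z_j\beta_j\ge1-\frac{4\sqrt s}{s-1}-o(1)>0.$$
These coordinates never return to zero as $\lambda$ decreases, so their sign vector takes at most $s$ values. Coordinate $0$ has three possible signs. For a fixed full sign vector, the optimality conditions are linear in $(\theta,\lambda)$, so it accounts for at most one piece. There are at most $3s$ pieces. ∎

## C Proof of Theorem 3.5

Put $k=\delta^2s\ge1$ and $\sigma_n=\sigma/\sqrt n$. In the reduced problem, $b=G\theta_S^*+\sigma_nG^{1/2}g$ with $g\sim N(0,I_s)$. By Lemma A.1, it suffices to bound the number of pivots at $\lambda>0$ in any run for this problem. Let $\mathcal Q$ be the polyhedron of all $(\theta^\pm,w^\pm,\lambda)$ that satisfy the constraints of (2.3).

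**Lemma C.1.** Almost surely, $\lambda_1>\lambda_2>\cdots$, each $\mathcal B_i$ is optimal on an interval just below $\lambda_i$, and the pivots occur at distinct vertices of $\mathcal Q$.

*Proof.* Take a feasible basic solution at $\lambda>0$, with $A=\operatorname{supp}\theta$ and $B=\{j:|r_j|=\lambda\}$. It has $|A|+2s-|B|$ positive variables. If two basic variables vanish, then $|B|\ge|A|+2$. But $b_B$ lies in the span of the columns of $G_{BA}$ and one sign vector. There are finitely many such subspaces and each is proper, so this has probability zero.

The entering variable is therefore the only basic variable of $\mathcal B_i$ that vanishes at $\lambda_i$. In a dual simplex pivot, its value is a negative multiple of the former value of the leaving variable. It thus increases as $\lambda$ decreases, which proves the first two claims.

Setting the nonbasic variables of $\mathcal B_{i-1}$ to zero defines a line parametrized by $\lambda$. Setting the leaving variable to zero selects one point of that line, which is a vertex of $\mathcal Q$. These vertices have distinct values of $\lambda$. ∎

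Let $\mathcal V$ be the finite set of dual vectors of dual feasible bases. It does not depend on $b$. Almost surely, the numbers $b^\top\mu$ for $\mu\in\mathcal V$ are distinct. Then $b^\top\mu-\lambda\|\mu\|_1$ has a unique maximizer $\mu(\lambda)\in\mathcal V$ for all but finitely many $\lambda>0$. Let $\Lambda$ be the sum of the Euclidean lengths of the jumps of $\mu(\cdot)$.

**Lemma C.2.** $\mathbb E\Lambda\le3s(R+\sqrt s)^{1/2}$.

*Proof.* Every $\mu\in\mathcal V$ satisfies $\|\mu\|_2\le2\sqrt s$. Hence $\|\mu\|_1\le2s$ and $\|G^{1/2}\mu\|_2^2=\mu^\top u\le2s$. The function
$$F(g,\lambda)=\max_{\mu\in\mathcal V}\;b(g)^\top\mu-\lambda\|\mu\|_1$$
is convex on $\mathbb R^{s+1}$ and vanishes for $\lambda\ge\|b(g)\|_2$. Let $F_h$ be its convolution with a smooth probability density supported in the ball of radius $h$. Let $\nabla$ and $\Delta$ denote the gradient and Laplacian in $g$.

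Near a point where the maximizer is unique, $F$ is affine and $\nabla F=\sigma_nG^{1/2}\mu(\lambda)$. Choosing one such point in each step of $\mu(\cdot)$ gives
$$\sigma_n\Lambda/\sqrt2\le\liminf_{h\to0}\int_0^\infty\|\partial_\lambda\nabla F_h\|_2\,d\lambda.\tag{C.1}$$
The Hessian of $F_h$ is positive semidefinite, so $\|\partial_\lambda\nabla F_h\|_2^2\le(\partial_\lambda^2F_h)(\Delta F_h)$. By Cauchy–Schwarz,
$$\Big(\mathbb E\int_0^\infty\|\partial_\lambda\nabla F_h\|_2\,d\lambda\Big)^2\le\mathbb E\int_0^\infty\partial_\lambda^2F_h\,d\lambda\;\cdot\int_0^\infty\mathbb E\,\Delta F_h\,d\lambda.$$
The first factor is at most $2s$, because $-2s\le\partial_\lambda F_h\le0$.

For the second factor, Gaussian integration by parts gives $\mathbb E\Delta F_h=\mathbb E[g^\top\nabla F_h]$. We have $\|\nabla F_h\|_2\le\sigma_n\sqrt{2s}$, and $\nabla F_h=0$ for $\lambda\ge\|b\|_2+O(h)$. Also $\mathbb E\|b\|_2^2\le\frac94\sigma_n^2(R^2+s)$. So the second factor is at most
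$$\sigma_n\sqrt{2s}\;\mathbb E\big[\|g\|_2\|b\|_2\big]+O(h)\le\tfrac32\sqrt2\,\sigma_n^2\,s\,(R+\sqrt s)+O(h).$$
Applying Fatou's lemma to (C.1) gives $(\mathbb E\Lambda)^2\le6\sqrt2\,s^2(R+\sqrt s)$. ∎

Let $\mu^i$ be the dual vector of $\mathcal B_i$, and put $\rho=1/(10(k+1))$.

**Lemma C.3.** Almost surely, for every $\bar\mu\in\mathcal V$, at most $2(5/\delta)^{k+2}$ pivots $i$ satisfy $\|\mu^i-\bar\mu\|_2\le\rho$.

*Proof.* Put $\bar u=G\bar\mu$ and
$$A=\{j:|\bar u_j|\ge1-2\rho\},\qquad B=\{j:|\bar\mu_j|>\rho\}.$$
For such a pivot, $\|G\mu^i-\bar u\|_\infty\le2\rho$. By (2.2), the solution at $\lambda=\lambda_i$ satisfies
$$\theta_j=0\ \ (j\notin A),\qquad\bar u_j\theta_j\ge0\ \ (j\in A),\qquad r_j=\lambda\operatorname{sign}\bar\mu_j\ \ (j\in B).$$
For a basic solution, these conditions set a fixed list of variables in (2.3) to zero. So all these pivots occur at distinct vertices of one face $\Pi$ of $\mathcal Q$. This face has coordinates $(\theta_A,\lambda)$ and at most $3s$ facets.

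The equations indexed by $A\cap B$ are independent, since principal submatrices of $G$ are invertible. Hence $\dim\Pi\le|A\setminus B|+1$. For $j\in A\setminus B$ and $c\in(0,2)$, we have $|\bar u_j-c\bar\mu_j|\ge1-4\rho$. Lemma A.2 then gives
$$|A\setminus B|\le k/(1-4\rho)^2<k+1.$$
Thus $D:=\dim\Pi<k+2$.

One further inequality truncates $\Pi$ to a polytope and keeps all its vertices. By the upper bound theorem (McMullen, 1970), a $D$-dimensional polytope with at most $N$ facets has at most
$$\binom{N-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{N-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}\le2\binom N{\lfloor D/2\rfloor}$$
vertices. With $N=4s$, this is at most
$$2\Big(\frac{4es}{k/2+1}\Big)^{k/2+1}\le2\Big(\frac{8e}{\delta^2}\Big)^{k/2+1}\le2(5/\delta)^{k+2}.\qquad∎$$

*Proof of Theorem 3.5.* By Lemma C.1, $\sum_i\|\mu^{i+1}-\mu^i\|_2\le\Lambda$. Split the pivots into consecutive blocks. Start a new block whenever $\mu^i$ is farther than $\rho$ from the first dual vector of the current block. There are at most $1+\Lambda/\rho$ blocks, so Lemma C.3 gives
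$$T\le2(1+\Lambda/\rho)(5/\delta)^{k+2}.$$
Take expectations, and use Lemma C.2 and $(k+1)/\delta^2\le2s$. ∎

## D Proof of Theorem 3.6

Put $k=\delta^2s$ and
$$\ell=\lfloor(1-3\delta^2)k/2\rfloor-1,\qquad m=\lceil\delta^{-2}\rceil,\qquad M=m+3.$$
Since $2\ell\ge(1-3\delta^2)k-4$, it suffices to prove $T\ge m^\ell$. If $\ell\le0$, take $G=I$ and $\theta_S^*=\mathbf 1$. Otherwise $s\ge36$, and we set
$$K'=\lceil\delta^2k\rceil,\qquad K=2\ell+K',\qquad N=s-K.$$
Using $\delta\le1/3$, we have $12\le M\le\frac32\delta^{-2}$, $N\ge32$, and
$$K\le(1-2\delta^2)k-1,\qquad K/K'\le M,\qquad\ell M+K+1\le N.\tag{D.1}$$
The last inequality holds because $\ell M+2K+1\le s/2+4k\le s$.

**Step 1: A sawtooth that tolerates errors.** For integers $0\le i\le m$, let $Z(i)=-1$ if $i$ is even and $Z(i)=m+1$ if $i$ is odd. Interpolate linearly, and keep $Z$ constant outside $[0,m]$. If $J_i\le2(m+2)$ is the absolute change of slope at $i$, then $Z=P-Q$ with
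$$P(v)=-1+\sum_{i\text{ even}}J_i(v-i)_+,\qquad Q(v)=\sum_{i\text{ odd}}J_i(v-i)_+.$$
These convex functions have $M$ affine pieces in total. The pieces have slopes in $[0,M^2]$ and intercepts of size at most $M^3$.

Take variables $t,p_1,q_1,\dots,p_\ell,q_\ell$, and write $v_1=t$ and $v_{i+1}=p_i-q_i$. Impose the $\ell M$ linear constraints
$$p_i\ge A(v_i)+e_{i,A}\ \ (A\text{ a piece of }P),\qquad q_i\ge B(v_i)+e_{i,B}\ \ (B\text{ a piece of }Q),\tag{D.2}$$
where the errors are arbitrary numbers in $[-1/2,1/2]$. For $t\in[0,m]$, the *forward solution* gives $p_1,q_1,p_2,\dots$ their smallest allowed values in turn. It is continuous and piecewise linear in $t$. It satisfies $|v_{i+1}-Z(v_i)|\le1$, so $v_i\in[-2,m+2]$ and $|p_i|,|q_i|\le M^3$.

Call an interval of $t$ a *sweep* of $v_i$ if $v_i\le0$ at one end and $v_i\ge m$ at the other. Starting from the low end of a sweep, mark the first points where $v_i$ equals $0,1,\dots,m$. At these points $v_{i+1}$ is alternately at most $0$ and at least $m$. This gives $m$ sweeps of $v_{i+1}$.

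By induction, $v_{\ell+1}$ has $m^\ell$ sweeps with disjoint interiors. It therefore attains every level in $(0,m)$ at least $m^\ell$ times. A generic level is attained at most once on each linear piece, so
$$v_{\ell+1}\text{ has at least }m^\ell-1\text{ kinks in }(0,m).\tag{D.3}$$

**Step 2: Multipliers.** Let $0<\kappa<1/(2M^2)$. Given $t$, select one tight constraint for each $p_i$ and one for each $q_i$. Let $a_i$ and $a_i'$ be the slopes of the selected pieces. Starting from $\beta_{\ell+1}=0$, define backwards
$$\pi_i=\kappa^i+\beta_{i+1},\qquad\chi_i=\kappa^i-\beta_{i+1},\qquad\beta_i=\pi_ia_i+\chi_ia_i'.$$
By induction, $\pi_i,\chi_i>0$ and $0\le\beta_i\le2M^2\kappa^i$. Telescoping gives the following identity of linear forms:
$$\sum_i\kappa^i(p_i+q_i)=\sum_i\big[\pi_i(p_i-a_iv_i)+\chi_i(q_i-a_i'v_i)\big]+\beta_1t.\tag{D.4}$$

**Step 3: Matrix form.** For $x\in\mathbb R^K$, set
$$p_i=M^5x_{2i-1},\qquad q_i=M^5x_{2i},\qquad t=M^5\,\mathbf 1^\top x/K.$$
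Let $x(t)$ represent the forward solution, with its last $K'$ coordinates equal to one another. Their common value is $M^{-5}\big(Kt-\sum_i(p_i+q_i)\big)/K'$. By (D.1), $\|x(t)\|_\infty\le2/M\le1/6$.

Write the left side of (D.4) as $c^\top x$, and write (D.2) as $\Gamma x\ge h+e$. Then $\|c\|_\infty\le M^5$. The rows of $\Gamma$ have $\ell_1$ norm at most $M^8$, and its columns have $\ell_1$ norm at most $3M^8$. Enlarge the system to exactly $N$ rows, as (D.1) permits, by adding:

- for each column $i$, a row supported on that column which makes the column sum equal to $c_i$, with $h_j=-M^9$;
- zero rows with $h_j=-1$, as many as needed;
- a last zero row with $h_N=0$.

Now $\Gamma^\top\mathbf 1=c$. All row and column $\ell_1$ norms of $\Gamma$ are at most $M^9$, so $\|\Gamma\|_2\le M^9$. Also $\|h\|_\infty\le M^9$. The point $x(t)$ satisfies the enlarged system whenever $\|e\|_\infty\le1/2$ and $e_N=0$.

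Identity (D.4) now reads
$$\Gamma^\top\nu+\phi\mathbf 1=c,\qquad\phi=M^5\beta_1/K.\tag{D.5}$$
Here $\nu_j>0$ on the $2\ell$ selected constraints, $\nu_j=0$ for all other $j<N$, and $\nu_N$ is free. Put $\alpha=1/(N-1/2)$ and $\eta=M^{-11}$, and choose
$$\nu_N=\tfrac12-\sum_{j<N}\nu_j-\eta\phi/\alpha.\tag{D.6}$$
As $\kappa\to0$, the numbers $\phi,\nu_1,\dots,\nu_{N-1}$ tend to zero uniformly in $t$ and $e$. Fix $\kappa$ so small that $\nu\in[0,1)^N$ and $\nu_N>0$ always hold.

**Step 4: The instance.** Use blocks of sizes $K$ and $N$, marked by superscripts $(1)$ and $(2)$. Let
$$W=\alpha\mathbf 1\mathbf 1^\top-\eta\Gamma,\qquad G=\begin{pmatrix}I_K&W^\top\\W&I_N\end{pmatrix},\qquad\theta_S^*=\begin{pmatrix}-\frac12\mathbf 1\\(1+\frac{\alpha K}2)\mathbf 1-\eta(h+\Gamma\mathbf 1)\end{pmatrix}.$$
By (D.1), $N-1\ge(1-\delta^2)s$. So both $\alpha K$ and $\alpha^2NK$ are at most $K/(N-1)\le\delta^2(1-\delta^2)$. Therefore
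$$\|G-I\|_2=\|W\|_2\le\delta-\delta^3/2+M^{-2}\le\delta.$$
The second block of $\theta_S^*$ has entries in $[0.98,1.07]$, so the instance is $\delta$-regular. The noiseless vector $\bar b=G\theta_S^*$ satisfies
$$\|\bar b^{(1)}-\tfrac12\mathbf 1\|_\infty\le0.1,\qquad\bar b^{(2)}=\mathbf 1-\eta(h+\tfrac12\Gamma\mathbf 1).$$

**Step 5: The path.** Let $b=\bar b+\xi_S$ with $\|\xi\|_\infty\le\delta^{30}\le\eta/4$. Take $e_j=(\xi_N^{(2)}-\xi_j^{(2)})/\eta$, so that $\|e\|_\infty\le1/2$ and $e_N=0$. For $t\in(0,m)$ and $x=x(t)$, define
$$\theta^{(1)}=\tfrac12\mathbf 1+x,\qquad\theta^{(2)}=\eta(\Gamma x-h-e),\qquad\mu=(0,\ \mathbf 1-\nu),$$
$$\lambda=1+\xi_N^{(2)}-\alpha\mathbf 1^\top\theta^{(1)}=1+\xi_N^{(2)}-\alpha K\big(\tfrac12+M^{-5}t\big)>0.9.$$

We first check primal feasibility. We have $\theta^{(1)}>0$ and $0\le\theta^{(2)}\le2M^{-2}$. Substitution gives $r^{(2)}=\lambda\mathbf 1$. The columns of $W$ have $\ell_1$ norm at most $2$, so
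$$\|r^{(1)}\|_\infty\le0.1+\eta/4+1/6+4M^{-2}<\lambda.$$

On the dual side, $u^{(2)}=\mathbf 1-\nu$. By (D.5), (D.6) and $\Gamma^\top\mathbf 1=c$,
$$u^{(1)}=W^\top(\mathbf 1-\nu)=\alpha(N-\mathbf 1^\top\nu)\mathbf 1-\eta\phi\mathbf 1=\mathbf 1.$$
Moreover, $\theta_j^{(2)}>0$ implies $\nu_j=0$. So (2.2) holds and the pair is optimal.

Now let $\tilde\theta$ be any optimal solution at this $\lambda$, and write $\tilde\theta^{(1)}=\frac12\mathbf 1+\tilde x$. By complementarity with $\mu$, its residual equals $\lambda$ on the whole second block, and $\tilde\theta_j^{(2)}=0$ whenever $\nu_j>0$. Row $N$ gives $\mathbf 1^\top\tilde x=\mathbf 1^\top x$, so $\tilde x$ has the same value of $t$. The other rows then give $\tilde\theta^{(2)}=\eta(\Gamma\tilde x-h-e)$. Thus the $2\ell$ selected constraints are tight at $\tilde x$, and they determine $p_1,q_1,\dots,p_\ell,q_\ell$ in turn.

Consequently, the linear functional $M^5(\theta^{(1)}_{2\ell-1}-\theta^{(1)}_{2\ell})$ equals $v_{\ell+1}(t)$ on the whole optimal set. Since $\lambda$ is a nonconstant affine function of $t$, (D.3) and Lemma A.3 give $m^\ell-1$ kinks of $V$ above $0.9$. At all of them $V>0$. There is one more kink at $\|b\|_\infty$, where $V$ reaches zero. Hence $T\ge m^\ell$. ∎
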